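\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\DeclareMathOperator{\prox}{prox}

\title{A Short Convergence Proof for Two Douglas-Rachford Splitting Algorithms in Generalized DC Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give one short, self-contained proof of the weak convergence of both Douglas-Rachford splitting algorithms of Yao, Jolaoso, Shehu and Yao for generalized DC (difference of convex functions) programming in real Hilbert spaces. Each algorithm keeps a main and an auxiliary iterate. We show that any increase in the squared distance from the main iterate to a fixed point is paid for by a decrease in the larger of the two squared distances. This replaces the separate energy functions of the original analysis, and there is no need to show that the two iterates approach each other. The proof also admits vanishing averaging weights and the borderline value of the strong convexity constant.
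\end{abstract}

\section{Introduction}\label{Sec:Intro}
\noindent
This paper concerns the generalized DC program
\begin{equation}\label{dc}
\min_{x\in H}\{p(x)=f(x)+g(x)-h(x)\}
\end{equation}
on a real Hilbert space $H$. Throughout, $f,g:H\to(-\infty,+\infty]$ are proper, lower semicontinuous and $\rho$-strongly convex, and $h:H\to\mathbb{R}$ is convex with an $L$-Lipschitz gradient. The unified Douglas-Rachford algorithm of Chuang, He and Zhang \cite{Chuang} solves \eqref{dc} by taking $u_n=x_n$ in the step
\begin{equation}\label{step}
\left\{\begin{array}{l}
y_n=\prox_{\beta f}(u_n),\\[2pt]
z_n=\prox_{\beta g}\big(2y_n-u_n+\beta\nabla h(y_n)\big),\\[2pt]
x_{n+1}=u_n+\kappa_n(z_n-y_n),
\end{array}\right.
\end{equation}
where $\beta>0$ and $\kappa_n\in(0,2)$. This is the three-operator step of Davis and Yin \cite{Davis} with forward operator $-\nabla h$. For $h=0$ and $\kappa_n=1$ it is the method of Lions and Mercier \cite{Lions}. Hu and Dong \cite{Hu} studied a version with deviations, and Dixit, Gautam and Grad \cite{Dixit} studied inertial versions.\\

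\noindent
Yao, Jolaoso, Shehu and Yao \cite{Yao} take for $u_n$ a convex combination of $x_n$ and an auxiliary iterate $v_n$, which they update in one of two ways (Algorithms \ref{algA} and \ref{algB} below). Their main results, \cite[Theorems 3.3 and 3.5]{Yao}, give weak convergence of $\{x_n\}$ when $2\rho>L$. Their proof first obtains a one-step estimate through a long expansion of a reflected point \cite[Lemma 3.2]{Yao}. They attribute this computation to \cite{Chuang}, and it recurs in the proof of \cite[Theorem 1]{Dixit}. Next, for each algorithm in turn, they build an energy function, deduce $x_n-v_n\to0$, and use this to pass from the energy to the distance of $x_n$ from a fixed point. The case of zero averaging weights is quoted from \cite{Chuang}. We know of no other proof of these two theorems.\\

\noindent
Two other lines of work are close to our argument. First, Arag\'on-Artacho and Torregrosa-Bel\'en \cite[Lemma 3.2]{Aragon} analyze the Davis-Yin step by adding two monotonicity inequalities. Our Lemma \ref{lem:R}(ii) is their computation followed by the Cauchy-Schwarz inequality, and we claim no novelty for it. Second, iterations with memory are often studied through scalar inequalities for distances to a fixed point. Combettes and Glaudin \cite{Combettes} do so in Hilbert spaces, with convergence of the scalar recursion as a hypothesis on the weights \cite[Algorithm 1.2(d)]{Combettes}. Tracking the largest of several distances is a familiar device for consensus algorithms; see \cite{Fullmer} and the related averaging inequalities in \cite{Proskurnikov}. A similar maximum yields boundedness in \cite[Proposition 2]{Dixit}.\\

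\noindent
\textbf{Contribution.} Besides replacing the long one-step computation by that of \cite{Aragon}, we simplify the treatment of the auxiliary iterate, which is the part specific to \cite{Yao}:
\begin{itemize}
\item a single pair of scalar inequalities, \eqref{up} and \eqref{down}, covers both algorithms and all their parameters, including zero weights;
\item the averaging steps are handled by convexity alone, with no estimate of $x_n-v_n$, $x_n-v_{n-1}$ or $x_{n+1}-x_n$;
\item the same argument needs only $2\rho\ge L$, and no positive lower bound on the averaging weights.
\end{itemize}

\noindent
\textbf{Organization.} Section \ref{Sec:Prelims} fixes the notation and hypotheses. Section \ref{Sec:Method} states the algorithms and proves their convergence, and Section \ref{Sec:Final} comments on the scope of the proof.

\section{Preliminaries}\label{Sec:Prelims}
\noindent
We write $\rightharpoonup$ and $\to$ for weak and strong convergence. Let $\varphi:H\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, with subdifferential $\partial\varphi$. For $\beta>0$, the point $\prox_{\beta\varphi}(u)$ is the unique minimizer of $\varphi+\frac{1}{2\beta}\|\cdot-u\|^2$. We use two textbook facts \cite{Bauschke}. The first is the optimality condition
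\begin{equation}\label{prox}
y=\prox_{\beta\varphi}(u)\iff u-y\in\beta\,\partial\varphi(y).
\end{equation}
The second is that if $\varphi$ is $\rho$-strongly convex, meaning that $\varphi-\frac{\rho}{2}\|\cdot\|^2$ is convex, then
\begin{equation}\label{mono}
\langle\xi-\xi',y-y'\rangle\ge\rho\|y-y'\|^2\qquad\text{for all }\xi\in\partial\varphi(y),\ \xi'\in\partial\varphi(y').
\end{equation}

\begin{lem}[Opial \cite{Opial}]\label{lem:Opial}
Let $\emptyset\ne K\subset H$. If $\{\|x_n-w\|\}$ converges for every $w\in K$ and all weak subsequential limits of $\{x_n\}$ lie in $K$, then $\{x_n\}$ has a weak limit in $K$.
\end{lem}

\begin{proof}
The sequence is bounded, so it suffices to show that any two weak subsequential limits $w,w'$ coincide. Since $\|x_n-w'\|^2-\|x_n-w\|^2$ converges, so does $\langle x_n,w-w'\rangle$. Its limit equals both $\langle w,w-w'\rangle$ and $\langle w',w-w'\rangle$, whence $w=w'$.
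\end{proof}

\begin{dfn}
The set of stationary points of \eqref{dc} is
$$
\Omega:=\{x\in H:\nabla h(x)\in\partial f(x)+\partial g(x)\}.
$$
For $\beta>0$, the set $\Gamma_\beta$ consists of all $u\in H$ such that, for some $x\in\Omega$,
$$
x=\prox_{\beta f}(u)=\prox_{\beta g}\big(2x-u+\beta\nabla h(x)\big).
$$
\end{dfn}

\noindent
In the displayed definition of $\Gamma_\beta$ in \cite{Yao}, the second proximal map is misprinted as $\prox_{\beta f}$. The proofs there use the set defined above.

\begin{asm}\label{ass}
We require $\Omega\ne\emptyset$ and, for some constants $a,b,\bar\alpha$ and all $n$,
\begin{enumerate}
\item[(i)] $2\rho\ge L$;
\item[(ii)] $0<a\le\kappa_n\le b<2$;
\item[(iii)] $0\le\alpha_n\le\bar\alpha<1$, where $\alpha_n$ is the averaging weight in the algorithms below.
\end{enumerate}
\end{asm}

\section{The Algorithms and Their Convergence}\label{Sec:Method}
\noindent
We state the two algorithms of \cite{Yao} in a common notation.

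\begin{algorithm}[H]
\caption{(\cite[Algorithm 1]{Yao})}\label{algA}
\begin{algorithmic}[1]
\State {\bf Initialization:} Take $\beta>0$, $\theta\ge0$ and $x_0,v_0\in H$. Put $\alpha_n\equiv\frac{\theta}{1+\theta}$.
\State {\bf Iteration Step:} For $n\ge0$, put $u_n=(1-\alpha_n)x_n+\alpha_nv_n$, apply \eqref{step}, and put
$$v_{n+1}=(1-\alpha_n)x_{n+1}+\alpha_nv_n.$$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{(\cite[Algorithm 2]{Yao})}\label{algB}
\begin{algorithmic}[1]
\State {\bf Initialization:} Take $\beta>0$, $\{\alpha_n\}\subset[0,1)$ and $x_0,v_0\in H$.
\State {\bf Iteration Step:} For $n\ge0$, put $u_n=(1-\alpha_n)x_n+\alpha_nv_n$, apply \eqref{step}, and put
$$v_{n+1}=(1-\alpha_n)v_n+\alpha_nx_n.$$
\end{algorithmic}
\end{algorithm}

\begin{rem}
In \cite{Yao} it is assumed that $\Omega\neq\emptyset$, that $2\rho>L$, that (ii) holds and, for Algorithm \ref{algB}, that $\{\alpha_n\}$ is identically zero or lies in a compact subinterval of $(0,1)$. For Algorithm \ref{algA}, condition (iii) is automatic. Hence Theorem \ref{thm:main} below contains \cite[Theorems 3.3 and 3.5]{Yao}.
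\end{rem}

\noindent
For $u\in H$, let $y=\prox_{\beta f}(u)$ and $z=\prox_{\beta g}(2y-u+\beta\nabla h(y))$, and define the residual $Ru:=y-z$. Then \eqref{step} reads $x_{n+1}=u_n-\kappa_nRu_n$. By \eqref{prox}, the pair $(y,z)$ associated with $u$ is characterized by
\begin{equation}\label{incl}
u-y\in\beta\,\partial f(y),\qquad 2y-z-u+\beta\nabla h(y)\in\beta\,\partial g(z).
\end{equation}
Part (i) of the next lemma is the usual fixed-point description of stationary points \cite{Davis,Chuang}, and part (ii) follows \cite{Aragon}. We prove both.

\begin{lem}\label{lem:R}
Suppose that $\Omega\neq\emptyset$ and $2\rho\ge L$. Then
\begin{enumerate}
\item[(i)] $\Gamma_\beta=\{u\in H:Ru=0\}\ne\emptyset$;
\item[(ii)] $\|Ru-Ru'\|^2\le\langle Ru-Ru',u-u'\rangle$ for all $u,u'\in H$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By definition, $R$ vanishes on $\Gamma_\beta$. Conversely, if $y=z$, adding the inclusions \eqref{incl} gives $y\in\Omega$, so $u\in\Gamma_\beta$. Finally, take $x\in\Omega$ and $\xi\in\partial f(x)$ with $\nabla h(x)-\xi\in\partial g(x)$. Then \eqref{incl} holds with $u=x+\beta\xi$ and $y=z=x$, so $\Gamma_\beta\ne\emptyset$.

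(ii) Let $(y',z')$ be associated with $u'$, and put $U=u-u'$, $Y=y-y'$, $Z=z-z'$. Apply \eqref{mono} to each inclusion in \eqref{incl}. Since $\|\nabla h(y)-\nabla h(y')\|\le L\|Y\|$, this gives
\begin{align*}
\langle U-Y,Y\rangle&\ge\beta\rho\|Y\|^2,\\
\langle 2Y-Z-U,Z\rangle&\ge\beta\rho\|Z\|^2-\beta L\|Y\|\|Z\|.
\end{align*}
Adding, and using $2\|Y\|\|Z\|\le\|Y\|^2+\|Z\|^2$, we get
\begin{equation}\label{firm}
\langle U,Y-Z\rangle-\|Y-Z\|^2\ge\beta\big(\rho-\tfrac L2\big)\big(\|Y\|^2+\|Z\|^2\big)\ge0.
\end{equation}
This is the claim, because $Y-Z=Ru-Ru'$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold. For each of Algorithms \ref{algA} and \ref{algB}, we have $\sum_n\|y_n-z_n\|^2<\infty$, and $\{x_n\}$ has a weak limit in $\Gamma_\beta$.
\end{thm}

\begin{proof}
Put $c=a(2-b)>0$ and $\varepsilon=(1-\bar\alpha)^2>0$. Fix any $w\in\Gamma_\beta$ and set
$$
d_n=\|x_n-w\|^2,\qquad m_n=\max\{d_n,\|v_n-w\|^2\},\qquad\delta_n=m_n-d_n\ge0.
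$$
Since $Rw=0$, Lemma \ref{lem:R}(ii) gives
$$
d_{n+1}=\|u_n-w\|^2-2\kappa_n\langle Ru_n,u_n-w\rangle+\kappa_n^2\|Ru_n\|^2\le\|u_n-w\|^2-c\|Ru_n\|^2.
$$
By convexity of $\|\cdot-w\|^2$, we have $\|u_n-w\|^2\le(1-\alpha_n)d_n+\alpha_nm_n$. Hence
\begin{equation}\label{up}
d_{n+1}+c\|Ru_n\|^2\le d_n+\alpha_n\delta_n.
\end{equation}
In particular, $d_{n+1}\le m_n-(1-\alpha_n)\delta_n$. By convexity again,
$$
\|v_{n+1}-w\|^2\le
\begin{cases}
(1-\alpha_n)d_{n+1}+\alpha_nm_n\le m_n-(1-\alpha_n)^2\delta_n&\text{(Algorithm \ref{algA})},\\
(1-\alpha_n)m_n+\alpha_nd_n=m_n-\alpha_n\delta_n&\text{(Algorithm \ref{algB})}.
\end{cases}
$$
Each of the coefficients $1-\alpha_n$, $(1-\alpha_n)^2$ and $\alpha_n$ is at least $\varepsilon\alpha_n$, so
\begin{equation}\label{down}
m_{n+1}\le m_n-\varepsilon\alpha_n\delta_n.
\end{equation}
Adding $\varepsilon$ times \eqref{up} to \eqref{down} cancels $\delta_n$:
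$$
m_{n+1}+\varepsilon d_{n+1}+\varepsilon c\|Ru_n\|^2\le m_n+\varepsilon d_n.
$$
Thus $\sum_n\|Ru_n\|^2<\infty$. Moreover, $\{m_n\}$ and $\{m_n+\varepsilon d_n\}$ are both nonnegative and nonincreasing, so $\{d_n\}$ converges.

Now suppose that $x_{n_j+1}\rightharpoonup u$ along a subsequence. Since $Ru_n\to0$, we also have $u_{n_j}=x_{n_j+1}+\kappa_{n_j}Ru_{n_j}\rightharpoonup u$. By Lemma \ref{lem:R}(ii),
$$
\|Ru\|^2=\lim_{j\to\infty}\|Ru_{n_j}-Ru\|^2\le\lim_{j\to\infty}\langle Ru_{n_j}-Ru,u_{n_j}-u\rangle=0,
$$
as the first factor converges strongly and the second tends weakly to zero. So $u\in\Gamma_\beta$, and Lemma \ref{lem:Opial} with $K=\Gamma_\beta$ finishes the proof.
\end{proof}

\noindent
The next two remarks are not needed for the theorem. They recover further conclusions that appear in the proofs of \cite{Yao} and in \cite[Remark 3.4]{Yao}.

\begin{rem}
Let $2\rho>L$, take $w\in\Gamma_\beta$, and put $\bar x=\prox_{\beta f}(w)\in\Omega$. Since $\{u_n\}$ is bounded, \eqref{firm} with $u=u_n$ and $u'=w$ gives
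$$
\beta\big(\rho-\tfrac L2\big)\big(\|y_n-\bar x\|^2+\|z_n-\bar x\|^2\big)\le\|u_n-w\|\,\|Ru_n\|\to0.
$$
Hence $\{y_n\}$ and $\{z_n\}$ converge strongly to the stationary point $\bar x$.
\end{rem}

\begin{rem}
Put $e_n=x_n-v_n$. Both algorithms satisfy $x_{n+1}-v_n=(1-\alpha_n)e_n-\kappa_nRu_n$, and therefore
$$
e_{n+1}=
\begin{cases}
\alpha_n(1-\alpha_n)e_n-\alpha_n\kappa_nRu_n&\text{(Algorithm \ref{algA})},\\
(1-2\alpha_n)e_n-\kappa_nRu_n&\text{(Algorithm \ref{algB})}.
\end{cases}
$$
For Algorithm \ref{algB}, assume also that $\inf_n\alpha_n>0$. In either case there is $q\in(0,1)$ with $\|e_{n+1}\|\le q\|e_n\|+2\|Ru_n\|$, whence
$$
\|e_{n+1}\|^2\le q\|e_n\|^2+\frac{4}{1-q}\|Ru_n\|^2.
$$
Summation gives $\sum_n\|e_n\|^2<\infty$, so $\{v_n\}$ has the same weak limit as $\{x_n\}$. The sequences $\|x_j-v_j\|$, $\|x_{j+1}-v_j\|$ and $\|y_j-z_j\|$ are all square summable, so the minimum of each over $0\le j\le n$ is $\mathcal{O}(1/\sqrt{n+1})$.
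\end{rem}

\section{Final Remarks}\label{Sec:Final}
\noindent
Both convergence theorems of \cite{Yao} follow from the firm nonexpansiveness of $R$, expressed by Lemma \ref{lem:R}(ii), and the cancellation between \eqref{up} and \eqref{down}. These two inequalities involve one iteration at a time. The proof is therefore unchanged if $\theta$ is replaced by a bounded nonnegative sequence, or if the two updates of $v_n$ are mixed in any order. It also admits vanishing weights such as $\alpha_n=\frac{1}{10(n+1)}$, which are used in the experiments of \cite{Yao} but excluded by the theorem there. Finally, $2\rho\ge L$ makes $p$ convex, since $\frac L2\|\cdot\|^2-h$ is convex. Neither Theorem \ref{thm:main} nor the theorems it contains address the case $2\rho<L$.

\begin{thebibliography}{99}

\bibitem{Aragon} F. J. Arag\'on-Artacho and D. Torregrosa-Bel\'en, A direct proof of convergence of Davis-Yin splitting algorithm allowing larger stepsizes, \emph{Set-Valued Var. Anal.} 30 (2022); arXiv:2108.01318.

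\bibitem{Bauschke} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{Chuang} C.-S. Chuang, H. He and Z. Zhang, A unified Douglas-Rachford algorithm for generalized DC programming, \emph{J. Global Optim.} 82 (2022).

\bibitem{Combettes} P. L. Combettes and L. E. Glaudin, Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, \emph{SIAM J. Optim.} 27 (2017); arXiv:1704.03563.

\bibitem{Davis} D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, \emph{Set-Valued Var. Anal.} 25 (2017); arXiv:1504.01032.

\bibitem{Dixit} A. Dixit, P. Gautam and S.-M. Grad, Inertial parameterized Douglas-Rachford for generalized DC programming problems, arXiv:2610.11440 (2026).

\bibitem{Fullmer} D. Fullmer, L. Wang and A. S. Morse, A distributed algorithm for computing a common fixed point of a family of paracontractions, arXiv:1602.01483 (2016).

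\bibitem{Hu} Z. Hu and Q.-L. Dong, A three-operator splitting algorithm with deviations for generalized DC programming, \emph{Appl. Numer. Math.} 191 (2023).

\bibitem{Lions} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\bibitem{Proskurnikov} A. V. Proskurnikov, G. Calafiore and M. Cao, Recurrent averaging inequalities in multi-agent control and social dynamics modeling, arXiv:1910.14465 (2019).

\bibitem{Yao} Y. Yao, L. O. Jolaoso, Y. Shehu and J.-C. Yao, New Douglas-Rashford splitting algorithms for generalized DC programming with applications in machine learning, arXiv:2404.14800 (2024).

\end{thebibliography}

\end{document}
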